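# The Approximation Threshold of Service Center Location under the Maximum Attraction Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the capacitated service center location model of Luo (2020) can be approximated when opening costs are equal and utility and demand are consistent. The objective is not submodular, because one center may serve demand that another has attracted. With $N$ scenarios and capacities within a factor $\kappa$ of each other, the threshold is the root $c$ of $N\kappa c-\ln(1-c)=1$. It equals $0.4328\ldots$ for the deterministic model with equal capacities. The greedy algorithm attains $c$ for the nominal model, and a two-phase algorithm attains $c-\varepsilon$ for the distributionally-robust model with fixed $N$ and $\kappa$. Attaining $c+\varepsilon$ is NP-hard in both models.

**Key words:** service center location, decision-dependent demand, greedy algorithm, hardness of approximation

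## 1. Introduction

Choosing a limited number of facilities to maximize customer utility is a classical problem whose approximability is known exactly. When demand is fixed, total utility is a submodular function of the set of open facilities. The greedy algorithm therefore obtains a fraction $1-1/e$ of the optimum, and no polynomial algorithm does better unless P = NP. Neither capacities nor averaging over demand scenarios changes this constant.

Luo (2020) introduced a model in which demand depends on the decision. Under its *maximum attraction principle*, the demand of a customer site is the largest amount that any single open center would attract from it. That demand may then be served by any open center in the site's neighborhood. An attractive center can thus fill several unattractive ones, so centers are complements as well as substitutes.

We ask whether an approximation guarantee survives this complementarity, and what it depends on. For $K\ge1$, let $c=c(K)\in(0,1)$ be the unique root of

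$$Kc+\ln\frac1{1-c}=1. \tag{1}$$

The answer is $c(N\kappa)$, where $N$ is the number of scenarios and $\kappa$ is the ratio of the largest capacity to the smallest.

| $K$ | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $c(K)$ | 0.4329 | 0.3126 | 0.1641 | 0.0905 | 0.0099 |

We assume equal opening costs and Luo's consistency condition, and make three contributions.

1. The greedy algorithm is a $c(N\kappa)$-approximation for expected utility (Theorem 1). The guarantee does not depend on the budget, the utilities or the demands.
2. For fixed $N$ and $\kappa$, a deterministic polynomial algorithm attains $c(N\kappa)-\varepsilon$ for the distributionally-robust model, whatever the radius of the ambiguity set (Theorem 2).
3. Attaining $c(N\kappa)+\varepsilon$ is NP-hard for every $N$, $\kappa$ and radius (Theorem 3). If either assumption is dropped, attaining any constant factor is NP-hard (Proposition 1).

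### Literature review

Cornuéjols et al. (1977) proved the factor $1-1/e$ for uncapacitated location. Nemhauser et al. (1978) extended it to monotone submodular functions, which include values of transportation problems, and Feige (1998) proved it optimal. A fixed number of submodular objectives can be approximated simultaneously within $1-1/e-\varepsilon$ (Chekuri et al. 2010). An unbounded number cannot be approximated at all (Krause et al. 2008).

Beyond submodularity, greedy guarantees usually come from an inequality that bounds the progress of each step. Examples are the submodularity ratio of Das and Kempe (2011) and the more general augmentability of Disser and Weckbecker (2020). Here the submodularity ratio can be arbitrarily small. The natural one-step inequality gives only $1-e^{-1/2}\approx0.393$ when $N=\kappa=1$, and the sharp constant comes from following each customer through the whole run.

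The closest works are Luo (2020, 2021). The first gives the model, an exact cutting-plane method, and a reformulation of the uncapacitated case under consistency. The second gives facets of the associated polytope. Related models with decision-dependent ambiguity are studied by Luo and Mehrotra (2019) and Basciftci et al. (2021). These papers concern exact solution. We know of no earlier approximation guarantee for the capacitated maximum attraction model, and of no hardness bound beyond those inherited from fixed demand.

## 2. Problem Formulation

### 2.1. The model

All data are nonnegative rationals.

| Symbol | Meaning |
|---|---|
| $\mathcal S,\ \mathcal F$ | customer sites and candidate centers |
| $\mathcal F_i$ | centers that may serve site $i$ |
| $\Omega$ | scenarios, $N$ in number |
| $B$ | number of centers that may be opened, at most the number of candidates |
| $C_j$ | capacity of center $j$, in units such that $1\le C_j\le\kappa$ |
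| $u_{ij}$ | utility per unit of demand from $i$ served at $j$ |
| $D^\omega_{ij}$ | demand that $j$ alone attracts from $i$ in scenario $\omega$ |

For $Y\subseteq\mathcal F$ put $D_i^\omega(Y)=\max_{j\in Y\cap\mathcal F_i}D^\omega_{ij}$, where an empty maximum is zero. With variables $x_{ij}$ for $j\in Y\cap\mathcal F_i$, the recourse value is

$$Q_\omega(Y)=\max\Big\{\sum_{i,j}u_{ij}x_{ij}\ :\ \sum_i x_{ij}\le C_j\ \ \forall j,\quad \sum_jx_{ij}\le D_i^\omega(Y)\ \ \forall i,\quad x\ge0\Big\}.$$

It is nondecreasing in $Y$. Luo's model with equal opening costs is

$$\max_{|Y|\le B}\ \min_{\mu\in\mathcal P}\ \sum_{\omega\in\Omega}\mu_\omega Q_\omega(Y), \tag{DRO-FL}$$

where $\mathcal P$ consists of the distributions with $\|\mu-\mu_0\|_1\le d$. We call the case $d=0$ *nominal*. The case $N=1$ is the deterministic model.

**Definition 1** (Luo 2020). The data are *consistent* if, for all $\omega$ and $i$, each nonempty subset of $\mathcal F_i$ has a member that maximizes both $u_{ij}$ and $D^\omega_{ij}$ over that subset.

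Consistency holds, for example, when utility and attraction both decrease with distance. We assume it unless stated otherwise. Throughout, write

$$K=N\kappa,\qquad c=c(K),\qquad r=1-c,\qquad \tau=\ln(1/r)=1-Kc.$$

Since $c<\tau<1$, we have $c<1/(K+1)\le1/2$ and $r>1/e$.

### 2.2. The failure of submodularity

Take one site, one scenario, and $n$ centers with unit capacity and unit utility. Let the first center attract demand $n$ and the others attract nothing. The data are consistent. The values of the single centers sum to $1$, whereas all centers together have value $n$. The submodularity ratio is therefore at most $1/n$, even though $K=1$.

### 2.3. A customer-level representation

We use a continuous form of the inclusive chains of Luo (2020). A *customer* is a triple $\xi=(\omega,i,s)$ with $s\ge0$. Center $j$ *attracts* $\xi$ if $j\in\mathcal F_i$ and $s<D^\omega_{ij}$, and a set of centers attracts $\xi$ if one of its members does.

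All sets of customers below are finite unions of intervals. The *mass* $|X|$ of such a set is its total length, and integrals over customers are taken with respect to mass. In these terms, $Q_\omega(Y)$ is the largest utility of an assignment that sends customers attracted by $Y$ to centers of $Y\cap\mathcal F_i$, within capacity.

In Sections 3 and 4, $O$ is an arbitrary set of at most $B$ centers, with an optimal assignment fixed in each scenario. Let $W_\omega$ be the set of customers it serves in scenario $\omega$, so that $|W_\omega|\le\kappa B$. Each $\xi\in W_\omega$ has a *server* in $O$, at which it receives utility $v(\xi)$. It also has an *attractor*, the member of $O\cap\mathcal F_i$ supplied by Definition 1. Consistency is used only through the following fact.

**Observation 1.** The attractor of $\xi$ attracts $\xi$ and offers it utility at least $v(\xi)$.

## 3. A Greedy Algorithm for the Nominal Model

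Let $F(Y)$ be the expectation of $Q_\omega(Y)$ under $\mu_0$. The greedy algorithm starts from $Y_0=\emptyset$. For $t=1,\dots,B$, it forms $Y_t$ by adding to $Y_{t-1}$ a center that increases $F$ the most. Each evaluation of $F$ requires $N$ transportation problems.

### 3.1. A bound on the remaining utility

Fix a scenario, omitted from the notation, and a set $Y$. Call a customer in $W$ *old* if $Y$ attracts it, and *new* otherwise. For $j\in O\setminus Y$, let

- $m_j=Q(Y\cup\{j\})-Q(Y)$;
- $b_j\le C_j$ be the mass of old customers whose server is $j$;
- $H_j$ be the set of new customers whose attractor is $j$.

**Lemma 1.** There are numbers $\alpha_j\in[0,m_j]$ such that

$$Q(O)-Q(Y)\le\sum_{j\in O\setminus Y}\Big[m_j+\int_{H_j}\min(v,\alpha_j)-\alpha_j(C_j-b_j)\Big].$$

*Proof.* Let $x$ be an optimal flow for $Y$, and let $x'$ be the flow that sends the old customers to their servers. Regard both as circulations in the network root → sites → centers of $Y\cup O$ → root. The arc into site $i$ has capacity $D_i(Y)$, and the arc out of center $j$ has capacity $C_j$.

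Decompose $x'-x$ into simple cycle flows that agree with it in sign on every arc. Adding these flows to $x$ with any coefficients in $[0,1]$ gives a feasible circulation, because each arc flow stays between its values in $x$ and $x'$.

If $j\notin Y$, then $x$ vanishes on all arcs at $j$, so a cycle through $j$ continues directly to the root. Hence each cycle contains at most one center outside $Y$. A cycle containing none has nonpositive utility, since $x$ is optimal. Let $\Delta_j$ be the sum of the cycles through $j\in O\setminus Y$, and let $\gamma_j$ be its utility. Then $\Delta_j$ puts load $b_j$ on $j$, and $\sum_j\gamma_j\ge u\cdot x'-Q(Y)$. The attractor of a new customer lies outside $Y$, so

$$Q(O)-Q(Y)\le\sum_{j\in O\setminus Y}\Big[\gamma_j+\int_{H_j}v\Big]. \tag{2}$$

After opening $j$, we may use the flow $x+t\Delta_j$ for any $t\in[0,1]$. We may also serve at $j$ any part of $H_j$ of mass at most $C_j-tb_j$. By Observation 1, these customers are additional demand attracted by $j$, and each receives at least $v$.

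Thus $m_j$ is at least the value of a fractional knapsack problem with capacity $C_j$. Its items are the customers of $H_j$, with value $v$ per unit mass, and one item of size $b_j$ and value $\gamma_j$. By linear programming duality, some $\alpha_j\ge0$ satisfies

$$m_j\ge\alpha_jC_j+(\gamma_j-\alpha_jb_j)^++\int_{H_j}(v-\alpha_j)^+.$$

Since $C_j\ge1$, this gives $\alpha_j\le m_j$. Substituting it into (2), with $v=(v-\alpha_j)^++\min(v,\alpha_j)$, proves the lemma. ∎

### 3.2. The approximation guarantee

If every marginal gain at $Y$ is at most $\theta$, Lemma 1 yields $F(O)-F(Y)\le(1+K)B\theta$. This leads to the factor $1-e^{-1/(1+K)}$. To improve it, we charge each new customer the level of gain at which it will eventually be attracted, which may be well below $\theta$.

**Theorem 1.** The greedy algorithm satisfies $F(Y_B)\ge c(N\kappa)\,F(O)$ for every $O$ with $|O|\le B$.

*Proof.* Multiply the utilities in each scenario by its probability, so that $F=\sum_\omega Q_\omega$. Observation 1 and Lemma 1 remain valid. Put $\theta_t=F(Y_t)-F(Y_{t-1})$. If some $\theta_t=0$, Lemma 1 gives $F(O)\le F(Y_{t-1})$ and we are done. Otherwise scale the utilities so that $\min_t\theta_t=1$.

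For $\theta\ge1$, let $Y(\theta)=Y_{t-1}$, where $t$ is the first index with $\theta_t\le\theta$. Every marginal gain at $Y(\theta)$ is at most $\theta$. The set $Y(\theta)$ shrinks as $\theta$ grows, and is eventually empty. For $\xi\in W=\bigcup_\omega W_\omega$, define

$$\sigma(\xi)=\min\{\theta\ge1:\ Y(\theta)\text{ does not attract }\xi\}.$$

Then $\xi$ is new for $Y(\theta)$ exactly when $\sigma(\xi)\le\theta$.

Fix $\theta\ge1$ and apply Lemma 1 to $Y(\theta)$ in one scenario. Marginal gains are nonnegative in every scenario, so $\alpha_j\le m_j\le\theta$.

For any $y\ge1$, consider the customers of $H_j$ with $\sigma\le y<v$. They are attracted by $j$ but not by $Y(y)$. Their mass is less than $1$, since otherwise adding $j$ to $Y(y)$ would gain more than $y$. Integrating over $1\le y<\alpha_j$ gives

$$\int_{H_j}\big(\min(v,\alpha_j)-\sigma\big)^+\le(\alpha_j-1)^+\le(\alpha_j-1)^+C_j\le(\theta-1)b_j+\alpha_j(C_j-b_j).$$

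The bracket in Lemma 1 is therefore at most $m_j+\int_{H_j}\sigma+(\theta-1)b_j$. Summing over centers and scenarios, we obtain

$$F(O)-F(Y(\theta))\le B\theta+\int_W\psi(\sigma(\xi),\theta)\,d\xi,\qquad 
\psi(\sigma,\theta)=\begin{cases}\sigma,&\sigma\le\theta,\\ \theta-1,&\sigma>\theta.\end{cases} \tag{3}$$

We now set $\theta=1/s$ and integrate over $s\in[r,1]$. For $1\le\sigma\le1/r$,

$$\int_r^1\psi(\sigma,1/s)\,ds=\sigma\Big(\frac1\sigma-r\Big)+\int_{1/\sigma}^1\Big(\frac1s-1\Big)ds=\ln\sigma+\frac1\sigma-r\sigma.$$

This equals $c$ at $\sigma=1$, and its derivative is $1/\sigma-1/\sigma^2-r\le1/4-r<0$. For $\sigma>1/r$, the integral has the same value as at $1/r$. It is thus always at most $c$. Since $|W|\le KB$, (3) and (1) give

$$cF(O)-\int_r^1F(Y(1/s))\,ds\le B\ln\frac1r+cKB=B. \tag{4}$$

On the other hand, every step with $\theta_t\le1/s$ is taken after $Y(1/s)$ has been formed. Therefore

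$$B=\int_0^1\sum_{t:\,\theta_t\le1/s}\theta_t\ ds\le\int_0^1\big[F(Y_B)-F(Y(1/s))\big]ds\le F(Y_B)-\int_r^1F(Y(1/s))\,ds.$$

Together with (4), this gives $cF(O)\le F(Y_B)$. ∎

## 4. A Two-Phase Algorithm for the Distributionally-Robust Model

For (DRO-FL) we construct one set that does well in all scenarios at once. The two terms of (1) indicate how to divide the budget. The first phase opens about $c\kappa B$ centers for each scenario. The second spends about $\tau B$ on a submodular problem shared by all scenarios.

### 4.1. A submodular lower bound on the recourse value

Let $A\subseteq\mathcal F$. A customer of site $i$ is *$A$-admissible* for $j\in\mathcal F_i$ if $A\cup\{j\}$ attracts it. Let $G^A_\omega(T)$ be the largest utility of an assignment to $A\cup T$ in scenario $\omega$ that uses only $A$-admissible pairs. This value is nondecreasing in $A$ and $T$, and

$$G_\omega^A(\emptyset)=Q_\omega(A),\qquad G_\omega^A(T)\le Q_\omega(A\cup T).$$

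Split each site at the points $D^\omega_{ij}$. Then $G^A_\omega$ becomes the value of a transportation problem with fixed supplies, arcs and capacities, as a function of the set of open destinations. Such a function is submodular (Nemhauser et al. 1978).

The first phase builds the following sequence separately in each scenario.

**Algorithm 1 (filling sequence).** Start with $A_0=\emptyset$ and no customers reserved. For $t=1,2,\dots$:

1. Consider the pairs $(j,R)$ in which $j\notin A_{t-1}$ and $R$ is a set of mass $1$ of unreserved customers that are $A_{t-1}$-admissible for $j$.
2. If there is no such pair, put $y_t=0$ and stop.
3. Otherwise choose a pair maximizing the least utility that $j$ offers to a customer of $R$, and call this utility $y_t$. Put $A_t=A_{t-1}\cup\{j\}$ and reserve $R$ for $j$.

For a given $j$, the best $R$ is found by sorting the sites by utility, so the algorithm is polynomial. The levels $y_t$ need not decrease, because each opening may attract more demand.

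**Lemma 2.** Let $A=A_a$ belong to the filling sequence of scenario $\omega$, and let $\ell=\min(y_1,\dots,y_{a+1})$. Then

$$(1-c)\,Q_\omega(A)+c\,G^A_\omega(O)\ \ge\ \ell\big(|A|-c|A\cap O|\big)+c\int_{W_\omega}(v-\ell)^+.$$

*Proof.* Omit $\omega$. For $y>\ell$, let $t(y)\le a$ be the least $t\ge0$ with $y_{t+1}<y$, and put $Z=\int_\ell^\infty t(y)\,dy$. At least $t(y)$ of the levels $y_1,\dots,y_a$ are $y$ or more. Serving the reserved customers therefore gives

$$Q(A)\ge\sum_{t\le a}y_t\ge\ell|A|+Z. \tag{5}$$

Let $\Gamma$ be the bipartite graph joining $\xi\in W$ to each $j\in O$ for which $\xi$ is $A$-admissible and which offers it at least $v(\xi)$. Put $W^y=\{\xi\in W:v(\xi)\ge y\}$. We claim that for each $y>\ell$, mass at least $|W^y|-t(y)$ of $W^y$ can be assigned in $\Gamma$ within capacity.

To see this, let $t=t(y)$ and discard the customers reserved in the first $t$ steps, whose mass is $t$. Send each remaining customer of $W^y$ to its server if $A_t$ attracts it, and to its attractor otherwise. These pairs are $A_t$-admissible and belong to $\Gamma$. A center in $A_t$ receives only customers whose server it is, so its capacity is respected. A center outside $A_t$ receives mass less than $1$, because $y_{t+1}<y$. This proves the claim.

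One assignment attains all these bounds together, by the greedy principle for polymatroids (Edmonds 1970). Explicitly, divide the customers with $v>\ell$ into finitely many classes according to their value $v$ and their neighbors in $\Gamma$. Introduce the classes in decreasing order of $v$, each time restoring a maximum flow by augmenting paths. Augmentation never lowers the assigned mass of a class. Hence the final assigned set $X$ satisfies $|X\cap W^y|\ge|W^y|-t(y)$ for all $y>\ell$. Integrating over $y$,

$$\int_X(v-\ell)\ge\int_W(v-\ell)^+-Z.$$

This assignment uses only centers of $O$. Let each center of $A\setminus O$ also serve those of its reserved customers that are not in $X$. The total mass served is now at least $|A\setminus O|$. Every served customer receives at least $\ell$, and those in $X$ receive at least $v$. Thus

$$G^A(O)\ge\ell\,|A\setminus O|+\int_W(v-\ell)^+-Z. \tag{6}$$

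Add $1-c$ times (5) to $c$ times (6). The coefficient of $Z$ is $1-2c>0$, and the lemma follows. ∎

### 4.2. A simultaneous guarantee for all scenarios

The second phase uses a version, for a smaller budget, of the multi-objective result of Chekuri et al. (2010). A proof is included in the Appendix.

**Lemma 3.** Let $f_1,\dots,f_N$ be polynomially computable monotone submodular functions that vanish on $\emptyset$. Let $1\le t\le m$ be integers and let $\delta\in(0,1)$. A deterministic polynomial procedure returns a set $T$ with $|T|\le t$ and the following property. If some set of at most $m$ elements has $f_\omega\ge1$ for all $\omega$, then

$$f_\omega(T)\ge1-e^{-t/m}-\sqrt{N\delta}-\frac N{\delta m}\qquad\text{for all }\omega.$$

**Theorem 2.** Fix $N$, $\kappa$ and $\varepsilon>0$. In deterministic polynomial time one can compute a list of sets of at most $B$ centers with the following property. For every $O$ with $|O|\le B$, some listed set $Y$ satisfies

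$$Q_\omega(Y)\ge\big(c(N\kappa)-\varepsilon\big)\,Q_\omega(O)\qquad\text{for all }\omega\in\Omega.$$

In particular, the listed set with the best robust value is a $(c(N\kappa)-\varepsilon)$-approximation for (DRO-FL).

*Proof.* We may assume that $\varepsilon<c$ is rational. Put $\eta=\varepsilon/3$ and $\delta=\eta^2/(4N)$. If $B$ is below a suitable constant, list all feasible sets. We may therefore assume

$$\frac1B\le\eta,\qquad \frac N{\delta(\tau-c)B}\le\frac\eta2.$$

We construct $Y$ using several choices that depend on $O$. The algorithm tries all possibilities for them.

*First phase.* Let $\rho(A)=|A|-c|A\cap O|$. This is a sum of weights, each equal to $1$ or $1-c$. In each scenario, choose the last set $A^\omega$ of the filling sequence with $\rho(A^\omega)\le c\kappa B$. Either the sequence ends there, in which case $\ell=0$, or $\rho(A^\omega)>c\kappa B-1$.

We have $Q_\omega(O)\le\ell\kappa B+\int_{W_\omega}(v-\ell)^+$. In both cases, the right side of Lemma 2 is therefore at least $(c-1/B)Q_\omega(O)$. Put $A=\bigcup_\omega A^\omega$ and $g_\omega=G^A_\omega-Q_\omega(A)$. Monotonicity in $A$ gives

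$$Q_\omega(A)+c\,g_\omega(O)=(1-c)Q_\omega(A)+c\,G^A_\omega(O)\ge(c-\eta)\,Q_\omega(O). \tag{7}$$

Also $\rho(A)\le cKB=(1-\tau)B$. The remaining budget $t=B-|A|$ thus satisfies

$$t\ge\tau B-c|A\cap O|\ge\max\{\tau|O\setminus A|,\ (\tau-c)B\}.$$

*Second phase.* Choose $m=\max\{t,|O\setminus A|\}\le B$. Then $t/m\ge\tau$ and $m\ge(\tau-c)B$.

By submodularity, $g_\omega(O\setminus A)=g_\omega(O)$ lies between $\max_{j\in O}g_\omega(\{j\})$ and $B$ times that number. For each scenario with $g_\omega(O)>0$, we can therefore choose

$$z_\omega=(1+\eta)^n g_\omega(\{j\}),\qquad j\in\mathcal F,\quad n\in\{0,1,\dots,\lfloor\log_{1+\eta}B\rfloor\},$$

so that $z_\omega\le g_\omega(O)\le(1+\eta)z_\omega$. Apply Lemma 3 to the functions $g_\omega/z_\omega$ of these scenarios, or take $T=\emptyset$ if there are none. Since $1-e^{-\tau}=c$, the resulting set satisfies, in every scenario,

$$g_\omega(T)\ge\frac{c-\eta}{1+\eta}\,g_\omega(O)\ge(c-2\eta)\,g_\omega(O).$$

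The set $Y=A\cup T$ has at most $B$ centers. By (7),

$$Q_\omega(Y)\ge Q_\omega(A)+g_\omega(T)\ge\Big(1-\frac{2\eta}c\Big)(c-\eta)\,Q_\omega(O)\ge(c-\varepsilon)\,Q_\omega(O).$$

The choices made were $N$ positions in the filling sequences, the integer $m$, a subset of the scenarios, and the numbers $z_\omega$. For fixed $N$ there are polynomially many possibilities. ∎

Some restriction on $N$ is necessary here. Take $d=2$ and give each scenario its own site, with unit demand and utility. A positive robust value is then attainable exactly when $B$ centers can hit all the sets $\mathcal F_i$. This is the hitting set obstruction of Krause et al. (2008).

## 5. A Matching Hardness Result

The hard instances have two sources of utility. One is a covering problem. The other is overflow, which can be collected only by matching attractive centers with suitable neighbors.

### 5.1. Two hard promise problems

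We use the following form of the theorem of Feige (1998), given as Proposition 3.2 of Ezra et al. (2024).

**Coverage gap.** Fix $\beta_0>1$ and $0<\eta<1/e$. Given a family of subsets of a finite set $E$ and an integer $h$, it is NP-hard to distinguish between:

- *Yes:* some $h$ sets cover $E$.
- *No:* any $\beta h$ sets with $\beta\le\beta_0$ cover at most a fraction $1-e^{-\beta}+\eta$ of $E$.

With $\beta_0=\ln(1/\eta)$, the bound in the no case holds for all $\beta\ge0$. It is concave in $\beta$, so taking disjoint copies of the instance replaces $h$ by any multiple of $h$ and preserves both cases.

An *agreement game* has question sets $U,V$, a distribution $w$ on $U\times V$ with uniform marginals, and label sets $\Sigma,\Sigma'$. For each pair $(p,q)$ it has maps $\pi_{pq}:\Sigma\to\Lambda$ and $\pi'_{pq}:\Sigma'\to\Lambda$ into a finite set $\Lambda$. Labels $a,b$ *agree* on $(p,q)$ if $\pi_{pq}(a)=\pi'_{pq}(b)$. The *value* of the game is the largest probability of agreement when each question receives one label. For lists $L_p\subseteq\Sigma$ and $L_q\subseteq\Sigma'$, put

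$$\operatorname{agr}(L)=\mathbb E_{(p,q)\sim w}\big|\pi_{pq}(L_p)\cap\pi'_{pq}(L_q)\big|.$$

**Lemma 4.** Fix $M\ge1$ and $\eta>0$. It is NP-hard to distinguish between agreement games of the following two kinds:

- *Yes:* the value is $1$.
- *No:* $\operatorname{agr}(L)\le\eta$ whenever the average list size on each side is at most $2M$.

Both properties persist if the questions in $U$ are each replaced by $n_1$ copies and those in $V$ by $n_2$ copies, with probabilities divided equally.

*Proof.* The argument uses standard tools. By the PCP theorem, in the clause–variable form of Feige (1998, Section 2), it is NP-hard to distinguish value $1$ from value at most a constant $\gamma<1$. In these games the label sets have constant size, and $w$ is uniform on the edges of a simple biregular graph.

Following an idea of Feige and Kilian (2000), mix in independent questions. With probability $\delta$ draw an edge, and otherwise draw $p$ and $q$ independently and uniformly. On non-edges, let both maps equal the same constant. In the no case the value is now at most $1-\delta(1-\gamma)$.

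Next take the $n$-fold parallel repetition, which is again an agreement game. By Raz (1998), repetition drives the value to zero exponentially in $n$, at a rate depending only on its distance from $1$ and the sizes of the label sets. A constant $n$ therefore reduces the value below any given $\nu>0$.

Finally, copy the questions. This does not change the value, since the copy indices act as independent private randomness. Value $1$ is preserved at every stage.

After mixing, the conditional expectation operator between the two sides has norm at most $\delta$ on functions of mean zero. Singular values multiply under tensor products, so repetition and copying preserve this bound. Hence

$$\mathbb E_w[\phi(p)\phi'(q)]\le\mathbb E\phi\ \mathbb E\phi'+\delta\sqrt{\mathbb E\phi^2\ \mathbb E\phi'^2} \tag{8}$$

for all real functions $\phi$ on $U$ and $\phi'$ on $V$.

Consider the no case and fix a threshold $\Theta$. Choosing a random label from each nonempty list shows that the pairs with $|L_p|,|L_q|\le\Theta$ contribute at most $\Theta^2\nu$ to $\operatorname{agr}(L)$. On the other pairs, bound the intersection by $\sqrt{|L_p||L_q|}$. Apply (8) to

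$$\phi=\sqrt{|L_p|}\,\mathbf 1\{|L_p|>\Theta\},\qquad \phi'=\sqrt{|L_q|},$$

for which $\mathbb E\phi\le2M/\sqrt\Theta$ and $\mathbb E\phi^2,\mathbb E\phi'^2\le2M$. Doing the same with the sides exchanged gives

$$\operatorname{agr}(L)\le\Theta^2\nu+\frac{2(2M)^{3/2}}{\sqrt\Theta}+4M\delta.$$

Choose $\Theta$ large, $\delta$ small, and then $\nu$ small. ∎

### 5.2. The reduction

**Theorem 3.** Fix $N\ge1$, a rational $\kappa\ge1$, $d\ge0$ and $\varepsilon>0$. It is NP-hard to approximate (DRO-FL) within $c(N\kappa)+\varepsilon$ on consistent instances with uniform $\mu_0$ and capacities in $\{1,\kappa\}$.

*Proof.* Fix a small rational $\eta>0$, a rational $\lambda\in(0,1)$ close to $r$, and an integer $M\ge N/\eta$. Reduce one satisfiability instance to both promise problems. By copying, arrange that $|U|=h$ and $|V|=h/M$. Set $B=h+Nh/M\le(1+\eta)h$.

There are two kinds of centers.

- A *host* $(p,a,R)$, of capacity $\kappa$, for each $p\in U$, $a\in\Sigma$ and set $R$ of the covering family.
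- A *magnet* $(\omega,q,b)$, of capacity $1$, for each $\omega\in\Omega$, $q\in V$ and $b\in\Sigma'$.

There are also two kinds of sites.

- An *element site* for each element of $E$. Its neighborhood consists of the hosts whose set contains that element. Each offers utility $h/\eta$ and attracts demand $\eta/|E|$ in every scenario.
- A *game site* $(\omega,p,q,z)$ for each $\omega$, $p$, $q$ and $z\in\Lambda$. Its neighborhood consists of the hosts $(p,a,R)$ with $\pi_{pq}(a)=z$ and the magnets $(\omega,q,b)$ with $\pi'_{pq}(b)=z$. Each offers utility $N\lambda$. These magnets attract $(\kappa-\eta)h\,w(p,q)$ in scenario $\omega$. All other demands at the site are zero.

Utility is constant on each neighborhood, so the data are consistent.

*Yes case.* Take labels $a_p,b_q$ that always agree, and index a cover as $(R_p)_{p\in U}$. Open all hosts $(p,a_p,R_p)$ and all magnets $(\omega,q,b_q)$, which makes $B$ centers. The element sites yield utility $h$ and place a total load $\eta$ on the hosts. In scenario $\omega$, host $p$ also serves the sites $(\omega,p,q,\pi_{pq}(a_p))$ for $q\in V$. Their total demand is $(\kappa-\eta)h\sum_qw(p,q)=\kappa-\eta$. Every scenario value, and hence the robust value, is at least

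$$h\,[1+N\lambda(\kappa-\eta)]. \tag{9}$$

*No case.* Let $Y$ be feasible and contain $\beta h$ hosts. Its robust value is at most its average value over the scenarios, which has three parts.

First, the element sites yield at most $h(1-e^{-\beta}+\eta)$.

Second, a magnet serves mass at most $1$, and only in its own scenario. It contributes at most $\lambda$ to the average. The magnets together contribute at most $\lambda(1+\eta-\beta)h$.

Third, hosts may serve game sites. In scenario $\omega$, let $L_p$ list the labels of the open hosts at $p$, and let $L_q$ list those of the open magnets at $(\omega,q)$. The average list sizes are at most $B/|V|\le2M$. A site $(\omega,p,q,z)$ can send demand to a host only if $z\in\pi_{pq}(L_p)\cap\pi'_{pq}(L_q)$. This part is therefore at most $N\lambda\kappa h\operatorname{agr}(L)\le K\eta h$.

The function $1-e^{-\beta}+\lambda(1-\beta)$ is maximized at $e^{-\beta}=\lambda$. Hence the robust value is at most

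$$h\,[1+\lambda\ln\lambda+(K+2)\eta]. \tag{10}$$

Let $\eta\to0$ and $\lambda\to r$. Since $\ln r=Kc-1$, the ratio of (10) to (9) tends to

$$\frac{1+r\ln r}{1+Kr}=\frac{c+Krc}{1+Kr}=c.$$

Suitable constants $\eta$ and $\lambda$ thus make the ratio smaller than $c+\varepsilon$. ∎

The same construction shows that both standing assumptions are needed.

**Proposition 1.** Let $N=\kappa=1$. Approximation within any positive constant is NP-hard if either (a) the data need not be consistent, or (b) the data are consistent but opening costs are arbitrary.

*Proof.* Delete the element sites. The yes case then has value at least $\lambda(1-\eta)h$. In the no case, the hosts yield at most $\lambda\eta h$.

For (a), give the magnets utility zero. The yes solution is unaffected, and the no case has value at most $\lambda\eta h$.

For (b), let hosts cost $1$ and magnets cost $M$, with budget $2h$. The yes solution remains feasible. Any feasible set has average list sizes at most $2$ and contains at most $2h/M\le2\eta h$ magnets. The no case therefore has value at most $3\lambda\eta h$.

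In both cases the ratio tends to zero with $\eta$. ∎

## 6. Concluding Remarks

The maximum attraction principle destroys submodularity, but consistency limits the loss: a center that attracts valuable overflow can fill its own capacity with it. For the deterministic model with identical centers, the threshold falls from $1-1/e$ to $1-r=0.4328\ldots$, where $re^r=1$, and the greedy algorithm remains optimal. Scenarios and unequal capacities cost nothing for expected utility under fixed demand. Here they lower the threshold through their product $N\kappa$. For fixed $N$, the ambiguity radius has no further effect.

These are worst-case statements, and the hard instances are not geometric. It remains open whether planar distances, or scenarios that differ only slightly from one another, permit better guarantees.

## Appendix. An algorithm for several submodular objectives

*Proof of Lemma 3.* We use a quadratic potential in the style of Blackwell (1956). Replace each $f_\omega$ by $\min(f_\omega,1)$, which is still monotone and submodular. Put

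$$p_s=1-(1-1/m)^s,\qquad \Phi(s,T)=\sum_\omega\big((p_s-f_\omega(T))^+\big)^2.$$

Start from $s=0$ and $T=\emptyset$, and perform $t$ steps. If some element raises some $f_\omega$ by more than $\delta$, add it. Otherwise add an element $j$ minimizing $\Phi(s+1,T\cup\{j\})$, and increase $s$ by one. There are at most $N/\delta$ steps of the first kind, and they do not increase $\Phi$.

Consider a step of the second kind. Write the promised set as a list of $m$ elements, with repetitions if needed, and draw $j$ uniformly from the list. The increment $\Delta_\omega$ of $f_\omega$ lies in $[0,\delta]$. By submodularity, its mean is at least $(1-f_\omega(T))/m$. Scale each $\Delta_\omega$ down so that equality holds, which can only increase the resulting potential.

The variable $\zeta=p_{s+1}-f_\omega(T)-\Delta_\omega$ then has mean $(1-1/m)(p_s-f_\omega(T))$ and variance at most $\delta/m$. The derivative of $x\mapsto(x^+)^2$ is 2-Lipschitz, so

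$$\mathbb E(\zeta^+)^2\le\big((\mathbb E\zeta)^+\big)^2+\operatorname{Var}\zeta.$$

Hence the step increases $\Phi$ by at most $N\delta/m$.

At termination, $\Phi\le N\delta$ and $s\ge t-N/\delta$. Therefore

$$f_\omega(T)\ge1-e^{-s/m}-\sqrt{N\delta}\ge1-e^{-t/m}-\frac N{\delta m}-\sqrt{N\delta}.\qquad∎$$
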